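# Exponential Constraint Violation with a Single Sliding Facet for Projected Gradient Descent in Constrained Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained online convex optimization (COCO) is studied for nested feasible sets whose facet normals never change. For axis-parallel cuboids in $\mathbb R^d$, Vaze and Sinha showed that projected online gradient descent has $O(\sqrt T)$ regret and a cumulative constraint violation (CCV) polynomial in $d$. An example is constructed in which the feasible set is a polytope with $3d$ inequalities, only one right-hand side moves, all costs are zero, and the CCV of the same algorithm is $2^{\Omega(d)}$. With $O_\varepsilon(\log T)$ inequalities, the example gives a CCV of $T^{1/2-\varepsilon}$. For $m\ge Cd$ fixed normals and arbitrary convex costs, the worst-case CCV is shown to be $(m/d)^{\Theta(d)}$. Cuboids, in contrast, have worst-case CCV $\Theta(\sqrt d)$ even when they are free to rotate.

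## 1 Introduction

In COCO, a learner picks an action $x_t$ from a convex set $\mathcal X\subset\mathbb R^d$ in each of $T$ rounds. It then sees a convex cost $f_t$ and a convex constraint $g_t(x)\le0$. The constraints define the nested sets
$$S_0=\mathcal X,\qquad S_t=\{x\in S_{t-1}:g_t(x)\le0\},$$
and performance is measured by
$$\mathrm{Regret}_{[1:T]}=\sum_{t=1}^Tf_t(x_t)-\min_{x\in S_T}\sum_{t=1}^Tf_t(x),\qquad \mathrm{CCV}_{[1:T]}=\sum_{t=1}^T\max(g_t(x_t),0).$$
We ask how simple the sets $S_t$ can be while still forcing a large CCV.

### 1.1 Prior Work

**(A) Upper bounds:** Sinha and Vaze [15] obtained $O(\sqrt T)$ regret with $O(\sqrt T\log T)$ CCV. Vaze and Sinha [16] then analysed online gradient descent projected onto $S_t$ (Algorithm 1 below). Its CCV is $O(d^{3/2})$ for spheres and axis-parallel cuboids, and they remark that parallel regular polygons behave similarly. For online constraint satisfaction (OCS), the case $f_t\equiv0$, they prove a bound of $O(d^{d/2})$ for all convex sets.

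For arbitrary instances, the CCV of this algorithm is now known to be $O(T^{1/3})$ in the plane [4] and $O_d(\sqrt T)$ in general [14]. A different algorithm makes the dimension dependence of the latter bound polynomial [13].

**(B) Lower bounds:** A lower bound of $\Omega(\sqrt d)$ appears in [15]. In fixed dimension, Balasundaram, Mahendran and Vaze [5] proved $\Omega(T^{(d-1)/(2d)})$ for projected gradient descent. Sarkar and Sinha [14] proved $\Omega(T^{(d-1)/(2d+6)})$ for algorithms with small regret on every interval.

### 1.2 Convex Body Chasing and Long Paths

In OCS, Algorithm 1 is the greedy rule for chasing nested convex bodies. Its movement is at most $d^{O(d)}$ times the diameter [3, 12], whereas other chasers achieve $O(\sqrt{d\log d})$ [8] and $O(\sqrt d)$ [9]. Path lengths of gradient methods are studied in [10].

We recall an announcement by Bubeck of unpublished work with Angel, Merchán and Nazarov on exponentially long descent curves for unrestricted convex sets. We have not seen that work, and we claim no priority for long curves as such. Our contribution is to force such a curve with linearly many fixed normals. Examples of Klee–Minty type [7, 11] also have few facets, but they count pivots rather than the distance travelled by projections.

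### 1.3 Limitations of Prior Work

The lower bounds in [5, 14] cut caps from a ball. To reach a polynomial CCV they introduce polynomially many halfspaces, and they use the costs to steer the learner to each cap. They therefore say nothing about OCS, or about polytopes with a few fixed normals, which are the natural extension of the parallel cuboids and polygons of [16].

### 1.4 Main open question

*Does the polynomial bound of [16] for axis-parallel cuboids extend to parallel polytopes with $O(d)$ facets, at least when there are no costs?*

### 1.5 Our Contributions

- The answer is no, even if a single facet moves. With $3d$ inequalities and zero costs, the CCV of Algorithm 1 can be $2^{\Omega(d)}$ (Theorem 8). In particular, the OCS bound of [16] cannot be made subexponential on these instances.
- With $O_\varepsilon(\log T)$ inequalities, the CCV can be $T^{1/2-\varepsilon}$. The exponent cannot exceed $1/2$ in OCS, and $o(\log T)$ fixed normals do not suffice.
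- For $m\ge Cd$ fixed normals, the worst-case CCV is $(m/d)^{\Theta(d)}$ (Theorems 7 and 9). This lower bound holds for every deterministic algorithm with sublinear interval regret.
- For cuboids, parallelism is unnecessary and the correct order is $\sqrt d$ (Lemma 6).

| Reference | Sets $S_t$ | Costs | CCV |
|---|---|---|---|
| [16] | axis-parallel cuboids | convex | $O(d^{3/2})$ |
| [16] | arbitrary | zero | $O(d^{d/2})$ |
| [5] | $\mathrm{poly}(T)$ halfspaces, $d$ fixed | linear | $\Omega(T^{(d-1)/(2d)})$ |
| **This paper** | rotating cuboids | convex | $\Theta(\sqrt d)$ |
| **This paper** | $3d$ inequalities, one moving | zero | $2^{\Theta(d)}$ |
| **This paper** | $O_\varepsilon(\log T)$ inequalities, one moving | zero | $\ge T^{1/2-\varepsilon}$ |
| **This paper** | $m\ge Cd$ fixed normals | convex | $(m/d)^{\Theta(d)}$ |

*Table 1: Worst-case CCV of projected online gradient descent, for unit diameter and Lipschitz constant.*

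## 2 COCO Problem

We use the assumptions of [16].

**Assumption 1 (Convexity).** The set $\mathcal X$ is compact and convex with diameter $D$. All $f_t$ and $g_t$ are convex.

**Assumption 2 (Lipschitzness).** All $f_t$ and $g_t$ are $G$-Lipschitz.

**Assumption 3 (Feasibility).** $S_T\neq\varnothing$.

**Definition 4.** An instance is *parallel with $m$ inequalities* if, for fixed vectors $a_1,\dots,a_m$ and all $t\ge1$,
$$S_t=\{x\in\mathbb R^d:\langle a_i,x\rangle\le b_{t,i},\ i=1,\dots,m\}.$$
It is *sliding* if only one of the $m$ right-hand sides depends on $t$.

The analysis in [16] controls the CCV through the total movement cost
$$M_T=\sum_{t=1}^T\operatorname{dist}(x_t,S_t),\qquad \mathrm{CCV}_{[1:T]}\le GM_T.$$
As in [5], our lower bounds take $g_t=G\operatorname{dist}(\cdot,S_t)$, which gives equality.

## 3 Algorithm from [16]

Write $\mathcal P_S$ for Euclidean projection onto $S$.

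**Algorithm 1** (Algorithm 2 of [16]). Start at any $x_1\in\mathcal X$. With $\eta_t=D/(G\sqrt t)$, set
$$y_t=\mathcal P_{S_{t-1}}\big(x_t-\eta_t\nabla f_t(x_t)\big),\qquad x_{t+1}=\mathcal P_{S_t}(y_t).$$

**Theorem 5** ([16]). *Algorithm 1 has regret $O(\sqrt T)$. It has $M_T=O(d^{3/2}D)$ for axis-parallel cuboids and $M_T=O(d^{d/2}D)$ for OCS.*

Neither projection increases the distance to a point $x^\star\in S_T$. The usual gradient descent estimate therefore holds on every interval $I$ of rounds:
$$\sum_{t\in I}\big(f_t(x_t)-f_t(x^\star)\big)\le\frac{D^2}{2\eta_T}+\frac{G^2}2\sum_{t=1}^T\eta_t\le\frac32GD\sqrt T.\tag{1}$$

In OCS the update is $x_{t+1}=\mathcal P_{S_t}(x_t)$, so $\|x_t-x_{t+1}\|^2\le\|x_t-x^\star\|^2-\|x_{t+1}-x^\star\|^2$. Summing and applying Cauchy–Schwarz gives
$$M_T\le D\sqrt T.\tag{2}$$

## 4 Bounding the Total Movement Cost $M_T$

The two bounds in this section use only the property $x_t\in S_{t-1}$. We begin with the easy case.

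**Lemma 6.** *If $S_1,\dots,S_T$ are cuboids of arbitrary orientations, then $M_T\le(1+2\sqrt d)D$. Algorithm 1 can have $M_T=\sqrt d\,D$ on cuboids.*

**Proof.** Let the cuboid $K=\prod_i[-a_i,a_i]$ contain a cuboid $K'$ with centre $c$, orthonormal axes $q_j$ and half-sides $a'_j$. Write $q_{ij}$ for the $i$-th coordinate of $q_j$, and put $\bar a_i=\sum_ja'_j|q_{ij}|$. Containment means $|c_i|+\bar a_i\le a_i$. The sum of the half-sides drops by
$$\Delta=\sum_i(a_i-\bar a_i)+\sum_ja'_j(\|q_j\|_1-1).$$

Let $x$ be a vertex of $K$. Choose $y=c+\sum_j\pm a'_jq_j\in K'$ so that a coordinate of $\pm q_j$ of largest modulus has the sign of the corresponding coordinate of $x$. Then
$$\|x-y\|_1\le2\sum_i(a_i-\bar a_i)+2\sum_ja'_j(\|q_j\|_1-\|q_j\|_\infty)\le4\Delta,$$
because $\|q_j\|_\infty\ge1/\|q_j\|_1\ge2-\|q_j\|_1$. By convexity, every point of $K$ is within $4\Delta$ of $K'$. The first round costs at most $D$, and the half-sides of $S_1$ sum to at most $\sqrt d\,D/2$. Telescoping gives the upper bound.

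For the lower bound, start at the origin of $[0,D/\sqrt d]^d$ and raise the lower bounds to $D/\sqrt d$ one coordinate at a time. ∎

Parallel polytopes of any shape also admit a bound independent of $T$, with no condition on the angles between facets.

**Theorem 7.** *For a parallel instance with $m$ inequalities,*
$$M_T\le\Big(1+\min\big\{m2^{m-1},\ d(em/d)^d\big\}\Big)D.$$

## 5 OCS Problem

Our **main result** is that the exponential in Theorem 7 is needed even with no costs and one moving facet.

**Theorem 8.** *Let $\mathcal X\subset\mathbb R^d$ be a ball of diameter $D$, let $x_1\in\mathcal X$ be arbitrary, and let $f_t\equiv0$.*

*(a) There is an absolute constant $c>0$ such that, for all large $d$ and all $T\ge2^d$, Algorithm 1 has*
$$\mathrm{CCV}_{[1:T]}\ge2^{cd}GD$$
*on some sliding instance with at most $3d$ inequalities.*

*(b) For each $\varepsilon>0$ there is $C_\varepsilon$ such that, for all large $T$ and all $d\ge C_\varepsilon\log T$, Algorithm 1 has*
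$$\mathrm{CCV}_{[1:T]}\ge T^{1/2-\varepsilon}GD$$
*on some sliding instance with at most $3d$ inequalities.*

By Theorem 7, part (a) is tight up to the value of $c$, and part (b) requires $\Omega(\log T)$ inequalities. By (2), the exponent $1/2$ cannot be raised.

The proof has three ingredients.

1. A long polygonal path has its vertices indexed by $n$-digit words. The halfspace that forces each step is described by a sum of one-digit terms.
2. A polytope acts as a counter: lowering one coordinate moves it through the words in order. Carrying $k$ coordinates through the counter takes about $kn$ dimensions.
3. The path has $\Theta(n)$ coordinates, so carrying them directly would take $\Theta(n^2)$ dimensions. Instead, we bound the sum of one-digit terms, term by term, by a linear form in $O(1)$ coordinates.

**Remark 1.** The algorithm Switch of [16] abandons Algorithm 1 once the CCV exceeds $\sqrt T\log T$. By (2), this never happens in OCS when $GD\le\log T$. Theorem 8 then applies to Switch as well.

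**Remark 2.** Write $S_t=P\cap\{\langle a,x\rangle\le b_t\}$. Dualizing the sliding inequality gives $x_{t+1}=\mathcal P_P(x_t-\lambda_ta)$ for some $\lambda_t\ge0$. Thus, for suitable step sizes, projected gradient descent on one linear program with $3d$ constraints travels $2^{\Omega(d)}$ times the diameter of the feasible region.

**Remark 3.** Our coefficients span a doubly exponential range, and ill-conditioning of this order is unavoidable. Let $b_*=\min_P\langle a,\cdot\rangle$. Contracting $S_{t-1}$ towards a minimizer by the factor $(b_t-b_*)/(b_{t-1}-b_*)$ maps it into $S_t$. Hence
$$M_T\le D+D\ln\frac{b_1-b_*}{b_T-b_*}.$$
The choice of $g_t$ also matters. If violation is measured only by the excess in the sliding inequality, with a unit normal, then it telescopes.

## 6 General Costs and Many Facets

Theorem 5 bounds the CCV in OCS regardless of the number of facets. With costs, the dependence on $m$ in Theorem 7 is needed too.

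Say that an algorithm has *sublinear interval regret* if, for given $\mathcal X$ and $G$, the left side of (1) is at most some $R_T=o(T)$ for all instances, all intervals $I$ and all $x^\star\in S_T$. Algorithm 1 has this property by (1).

**Theorem 9.** *There are absolute constants $c,C>0$ with the following property. For all $d\ge11$ and $m\ge Cd$ there is a polytope $\mathcal X\subset\mathbb R^d$ on which every deterministic algorithm with sublinear interval regret has, for all large $T$,*
$$\mathrm{CCV}_{[1:T]}\ge(m/d)^{cd}GD$$
*on some sliding instance with at most $m$ inequalities.*

## 7 Conclusions

The guarantee of [16] for parallel cuboids is independent of $T$ and polynomial in $d$. The first property extends to all parallel polytopes. The second survives arbitrary rotations of the cuboids, but fails for a polytope with $3d$ inequalities of which only one moves.

Our constant $c$ is very small, and we have not determined the best base of the exponential. We have also not shown that Remark 2 holds for the continuous gradient flow.

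## 8 Proof of Theorem 7

Project a normal $a_i$ onto the orthogonal complement of at most $d-1$ other normals, and normalize the result if it is nonzero. Let $U$ be the set of all unit vectors obtained in this way. Then
$$|U|\le\sum_{l=1}^dl\binom ml\le\min\{m2^{m-1},\,d(em/d)^d\}.$$
Define $\Phi(K)=\sum_{u\in U}\max_{x\in K}\langle u,x\rangle$.

Let $K$ be a polytope with normals $a_1,\dots,a_m$, and let $K'\ne\varnothing$ arise by lowering its right-hand sides. We claim that
$$\operatorname{dist}(x,K')\le\Phi(K)-\Phi(K')\qquad(x\in K).\tag{3}$$
By the triangle inequality, it suffices to lower one right-hand side, say the $i$-th, from $\theta_0$ to $\theta'$. Let $K_\theta$ be the polytope at level $\theta\in[\theta',\theta_0]$.

Call $\theta$ *reachable* if some $y\in K_\theta$ has $\|x-y\|\le\Phi(K)-\Phi(K_\theta)$. The level $\theta_0$ is reachable. By compactness and the monotonicity of $\Phi$, there is a least reachable level $\theta$, with witness $y$.

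Suppose $\theta>\theta'$. Then $\langle a_i,y\rangle=\theta$, since otherwise $y$ witnesses a lower level. Let $v$ be the shortest vector with $\langle a_i,v\rangle\le-1$ and $\langle a_l,v\rangle\le0$ for all other inequalities $l$ tight at $y$. This system is feasible, because it is solved by $(y'-y)/(\theta-\theta')$ for any $y'\in K'$. The optimality conditions give
$$-v=\lambda a_i+\sum_{l\in J}\lambda_la_l,\qquad\lambda,\lambda_l\ge0,\qquad\lambda(\langle a_i,v\rangle+1)=0,$$
where the inequalities in $J$ are tight at $y$ and their normals are orthogonal to $v$.

Taking the inner product with $v$ shows that $\lambda=\|v\|^2>0$. Projecting onto the orthogonal complement of $\{a_l:l\in J\}$, a family of rank at most $d-1$, shows that $u=-v/\|v\|$ lies in $U$. For $\epsilon>0$, every $w\in K_{\theta-\epsilon}$ satisfies $\langle u,w-y\rangle\le-\epsilon\|v\|$. Hence
$$\Phi(K_\theta)-\Phi(K_{\theta-\epsilon})\ge\epsilon\|v\|.$$
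For small $\epsilon$ we also have $y+\epsilon v\in K_{\theta-\epsilon}$, so $\theta-\epsilon$ is reachable. This contradiction proves (3).

Replacing $b_{t,i}$ by $\max_{S_t}\langle a_i,\cdot\rangle$ leaves the sets unchanged and makes the right-hand sides nonincreasing. Summing (3) now gives $M_T\le D+\Phi(S_1)-\Phi(S_T)\le(1+|U|)D$. ∎

## 9 Preliminaries for Theorem 8 and Theorem 9

Fix $B\ge2$ and $n\ge1$. A *word* is an element of $\{0,\dots,B-1\}^n$, and words are ordered lexicographically. Fix $\Lambda\ge1$ and vectors $\alpha_i,\beta_i\in\mathbb R^k$, one pair for each digit, such that $\Gamma(i,l)=\langle\alpha_i,\beta_l\rangle$ satisfies
$$\Gamma(i,i)=0,\qquad\Gamma(i,l)\ge1\ \text{ for }l>i,\qquad|\Gamma(i,l)|\le\Lambda.\tag{4}$$
Put
$$\mu=\frac1{10\Lambda+1},\qquad\nu=\frac\mu{1-\mu}=\frac1{10\Lambda},\qquad\rho=\mu^2.$$

### 9.1 Comparing words with few coordinates

For $z=(z^\circ,z',z'')\in\mathbb R\times\mathbb R^k\times\mathbb R$ and digits $i,l$, define
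$$A_iz=\big(z^\circ,\ z^\circ\beta_i+\mu z',\ \mu\langle\alpha_i,z'\rangle+\rho z''\big),$$
$$\ell_{i,l}(z)=\langle\alpha_i+\nu\alpha_l,z'\rangle-z''-z^\circ/2.$$
Encode a word $s$ by $Z_{n+1}(s)=(1,0,0)$ and $Z_j(s)=A_{s_j}Z_{j+1}(s)$. The last coordinate cancels interactions between different scales. This device was suggested by the area coordinate of vertical curves in the Heisenberg group [2].

**Lemma 10.** *The following hold for all $j\le n$.*

*(a) If $s_j>i$, then $\ell_{i,l}(Z_j(s))\ge0$.*

*(b) The number $\ell_{i,l}\big(Z_j(s)-A_iZ_{j+1}(s)\big)$ is within $1/2$ of $\Gamma(i,s_j)$, and is zero if $s_j=i$.*

*(c) For each word $\sigma$ there are linear forms $\psi_{\sigma,1},\dots,\psi_{\sigma,n+1}$ with*
$$\psi_{\sigma,n+1}(1,0,0)=0,\qquad\psi_{\sigma,j}\circ A_{\sigma_j}=\rho\,\psi_{\sigma,j+1}.$$
*Moreover, $\psi_{\sigma,j}$ is a convex combination of the forms $\ell_{\sigma_j,l}$, plus $\theta z^\circ$ for some $\theta\in[1/4,1]$.*

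**Proof.** We have $Z_j'(s)=\sum_{p=j}^n\mu^{p-j}\beta_{s_p}$, so $|\langle\alpha_l,Z'_j(s)\rangle|\le\Lambda/(1-\mu)$. Consequently
$$\mu|\langle\alpha_l,Z_j'\rangle|\le\tfrac1{10},\qquad\nu|\langle\alpha_l,Z'_j\rangle|\le\tfrac15,\qquad|Z_j''|\le\frac{1/10}{1-\rho}\le\tfrac15.$$

(a) These bounds give $\ell_{i,l}(Z_j(s))\ge\Gamma(i,s_j)-\frac1{10}-\frac15-\frac15-\frac12\ge0$.

(b) The number in question equals
$$\Gamma(i,s_j)+\nu\big(\Gamma(l,s_j)-\Gamma(l,i)\big)-\mu\langle\alpha_{s_j}-\alpha_i,Z'_{j+1}(s)\rangle.$$
Each of the last two terms has modulus at most $1/5$. All three terms vanish when $s_j=i$.

(c) Set $\gamma_{n+1}=\alpha_0/(1-\mu)$ and $\kappa_{n+1}=0$, and recursively
$$\gamma_j=\alpha_{\sigma_j}+\mu\gamma_{j+1},\qquad\kappa_j=\mu\langle\gamma_{j+1},\beta_{\sigma_j}\rangle+\rho\kappa_{j+1}.$$
Let $\psi_{\sigma,j}(z)=\langle\gamma_j,z'\rangle-z''-\kappa_jz^\circ$. Expanding and using $\Gamma(\sigma_j,\sigma_j)=0$ gives the two identities. By induction, $(1-\mu)\gamma_j\in\operatorname{conv}\{\alpha_l\}$. Hence $\mu\gamma_{j+1}\in\nu\operatorname{conv}\{\alpha_l\}$ and $|\kappa_j|\le1/5$. The last assertion follows with $\theta=1/2-\kappa_j$. ∎

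Write $\psi_\sigma=\psi_{\sigma,1}$. For any $z_1,\dots,z_{n+1}$ with $z_{n+1}$ a multiple of $(1,0,0)$, part (c) gives the telescoping identity
$$\psi_\sigma(z_1)=\sum_{j=1}^n\rho^{j-1}\psi_{\sigma,j}(z_j-A_{\sigma_j}z_{j+1}).\tag{5}$$
In particular, $\psi_\sigma(Z_1(\sigma))=0$.

### 9.2 A polytope that counts

From now on, constants in $O(\delta)$ may depend on every parameter except $\delta$. Let $R\ge1$ bound the moduli of the coordinates of all $Z_j(s)$.

**Lemma 11.** *For all sufficiently small $\delta>0$ there is a polytope $Q$, cut from a box in $[-R,R]^{(k+4)n}$ by $nB(B+3)$ halfspaces, with the following properties. Its coordinates include $u_1\in[0,1]$, $z_1'$ and $z_1''$, and we write $z_1=(1,z_1',z_1'')$.*

*(a) For each word $s$ there is $X_s\in Q$ with $z_1=Z_1(s)$ and $u_1=b_s>0$. Here $b_{0\cdots0}=1$, and $b_\sigma\le\delta b_s$ whenever $\sigma>s$.*

*(b) For each word $\sigma$, every point of $Q$ with $u_1\le b_\sigma$ satisfies*
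$$\psi_\sigma(z_1)\ge\frac{\rho^{n-1}}4\Big(1-\frac{u_1}{b_\sigma}\Big)-O(\delta).$$

The variables $u_j,v_j$ below adapt the oscillating recursion of [1]. We use them to switch groups of inequalities on and off.

**Proof.** Let $w_j=2(2B)^{n-j}$. For a word $s$, put
$$e_j=\sum_{p<j}s_pw_p,\qquad r_j=\sum_{p\ge j}s_pw_p.$$
Since $\sum_{p>j}w_p=(w_j-2)/(2B-1)$, we have
$$2r_{j+1}\le w_j-2.\tag{6}$$

The variables are $z_1,\dots,z_n\in[-R,R]^{k+2}$ and $u_j,v_j\in[0,1]$ for $j\le n+1$, except that $z_1^\circ=v_1=1$ are constants. This makes $(k+4)n$ variables. Write $z_{n+1}=(u_{n+1},0,0)$.

For each $j\le n$ and each digit $i$, with $w=w_j$, impose
$$v_{j+1}\le\delta^{iw}v_j+\delta^{-iw}u_j,\tag{7}$$
$$u_{j+1}\le\delta^{(i+1)w}v_j+\delta^{-iw}u_j,\tag{8}$$
$$\ell\big(z_j-\delta^{-iw}A_iz_{j+1}\big)\ge-\delta v_j-\delta^{1-2iw}u_j.\tag{9}$$
In (9), $\ell$ ranges over the $B$ forms $\ell_{i,l}$ and the form $z\mapsto z^\circ$.

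*Part (a).* Define $X_s$ by
$$z_j=\delta^{e_j}Z_j(s),\qquad v_j=\delta^{e_j},\qquad u_j=\delta^{e_j+2r_j}.$$
This agrees with the definition of $z_{n+1}$, because $r_{n+1}=0$. We have $b_s=\delta^{2r_1}$, and by (6) the integer $r_1$ increases strictly with $s$. It remains to check (7)–(9).

Fix $j$, write $p=s_j$ and $r=r_{j+1}$, and divide each inequality by $\delta^{e_j}$.

Inequality (7) becomes
$$\delta^{pw}\le\delta^{iw}+\delta^{(2p-i)w+2r}.$$
The first term suffices if $i\le p$. By (6), the second suffices if $i>p$.

Inequality (8) becomes
$$\delta^{pw+2r}\le\delta^{(i+1)w}+\delta^{(2p-i)w+2r}.$$
The first term suffices if $i<p$, and the second if $i\ge p$.

Inequality (9) becomes
$$\ell(Z_j(s))-\delta^{(p-i)w}\ell(A_iZ_{j+1}(s))\ge-\delta-\delta^{1+2(p-i)w+2r}.$$
There are three cases.

- If $i=p$, the left side is zero.
- If $i<p$, then $\ell(Z_j(s))\ge0$ by Lemma 10(a), or because $Z_j^\circ(s)=1$. Since $w\ge2$, the left side is at least $-O(\delta^2)$.
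- If $i>p$, the left side is at least $-O(\delta^{(p-i)w})$. By (6), the last exponent on the right is at most $(p-i)w-1$.

In each case the inequality holds for small $\delta$.

*Part (b).* Compute $e_j$ and $r_j$ from $\sigma$, and rescale the given point:
$$\tilde z_j=\delta^{-e_j}z_j,\qquad\tilde v_j=\delta^{-e_j}v_j,\qquad\tilde u_j=\delta^{-e_j-2r_j}u_j.$$
Then $\tilde z_1=z_1$, $\tilde v_1=1$ and $\tilde u_1=u_1/b_\sigma\le1$. At level $j$ we use only the inequalities with $i=\sigma_j$. By (6)–(8),
$$\tilde v_{j+1}\le\tilde v_j+\tilde u_j,\qquad\tilde u_{j+1}\le\delta^2\tilde v_j+\tilde u_j.$$
Therefore $\tilde u_j,\tilde v_j\le2^{j-1}$ and $\tilde u_{n+1}\le\tilde u_1+O(\delta)$.

Put $Y_j=\tilde z_j-A_{\sigma_j}\tilde z_{j+1}$. Dividing (9) by $\delta^{e_j}$ gives
$$\ell(Y_j)\ge-\delta\tilde v_j-\delta^{1+2r_{j+1}}\tilde u_j\ge-2^j\delta$$
for every form $\ell$ used there. In particular $Y_j^\circ\ge-O(\delta)$. Lemma 10(c) now yields
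$$\rho^{j-1}\psi_{\sigma,j}(Y_j)\ge\tfrac14\rho^{n-1}Y_j^\circ-O(\delta).$$
Sum over $j$, using (5) and $\sum_jY_j^\circ=1-\tilde u_{n+1}$. ∎

## 10 Proof of Theorem 8

Fix integers $h\ge39$ and $n\ge1$, and put $L=h+2^{h-1}$ and $B=2L+3\le2^{h+1}$. We show that whenever $d\ge3B^2n$ and $T\ge B^n$, there is an instance of the required kind with
$$\mathrm{CCV}_{[1:T]}\ge\tfrac18\,2^{n(h-37)/2}\,GD.\tag{10}$$
Part (a) follows with $h=39$ and $n=\lfloor d/(3B^2)\rfloor$. For part (b), choose $h$ with $(h-37)/(2h+2)>1/2-\varepsilon$ and take $n=\lfloor(\log_2T)/(h+1)\rfloor$.

We apply Section 9 with $\Gamma(i,l)$ equal to $1$, $0$ or $-50$ according as $l>i$, $l=i$ or $l<i$. Take $k=B$, let the $\alpha_i$ be the rows of $\Gamma$, and let the $\beta_l$ be the standard basis. Thus $\Lambda=50$ and $\rho=501^{-2}>2^{-18}$.

### 10.1 The base path

Let $\omega_i=\max(2^{-i-1},2^{-h})$ for $1\le i\le L$. These weights sum to $1$. Give $\mathbb R^L$ the inner product $\langle\xi,\xi'\rangle=\sum_i\omega_i\xi^{(i)}\xi'^{(i)}$, so that the all-ones vector $\mathbf 1$ has norm $1$. Write
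$$\tau(\xi)=\langle\mathbf 1,\xi\rangle,\qquad\xi^\perp=\xi-\tau(\xi)\mathbf 1.$$

The base path has vertices $q_0=0$, $q_{L+1}=\mathbf 1$ and
$$q_i=(1,\dots,1,\tfrac12,0,\dots,0)\qquad(1\le i\le L),$$
with $\frac12$ in position $i$. For $1\le i\le L+1$, edge $i$ has vector $\Delta_i=q_i-q_{i-1}$ and midpoint $\bar q_i$. Also put $\Delta_0=\mathbf 1$.

Define $\varphi_i(\xi)=\langle\Delta_i,\xi\rangle/\tau(\Delta_i)$. Then $\varphi_0=\tau$ and, with $\omega_0=\omega_{L+1}=0$,
$$\varphi_i(\xi)=\frac{\omega_{i-1}\xi^{(i-1)}+\omega_i\xi^{(i)}}{\omega_{i-1}+\omega_i}\qquad(i\ge1).$$
Since $\omega_1=1/4$ and $\omega_i\ge\omega_{i-1}/2$ for $i\le L$, we obtain
$$\varphi_i([0,1]^L)\subseteq[0,1],\qquad\varphi_i(\Delta_i)=\tfrac12\ \ (i\ge1),\qquad\varphi_i(q_l-q_i)\ge\tfrac18\ \ (l>i).\tag{11}$$

Call edge $i$ *regular* if $h\le i\le L$. There are more than $2^{h-1}$ regular edges. Each has $\tau(\Delta_i)=2^{-h}$ and $\|\Delta_i\|^2=2^{-h-1}$. For a regular edge, set
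$$\lambda=2\rho\|\Delta_i\|=\rho\,2^{(1-h)/2}.$$

### 10.2 The long path

We insert a small copy of the base path just after the midpoint of each regular edge, and repeat to depth $n$. The digit $2i$ stands for vertex $i$, and the digit $2i-1$ for edge $i$. A *path word* has the form
$$\sigma=(2i_1-1,\dots,2i_{J-1}-1,\ 2i_J,\ B-1,\dots,B-1),\tag{12}$$
where $1\le J\le n$, the edges $i_1,\dots,i_{J-1}$ are regular, and $0\le i_J\le L+1$.

For a path word $s$, set $\xi_{n+1}(s)=\mathbf 1$ and, working backwards,
$$\xi_j(s)=\begin{cases}q_i&\text{if }s_j=2i,\\ \bar q_i+2\rho\,\tau(\xi_{j+1}(s))\,\Delta_i&\text{if }s_j=2i-1.\end{cases}\tag{13}$$
In the second case $\xi_j(s)$ lies on the second half of edge $i$, so all these points lie in $[0,1]^L$. For $\xi=(\xi_1,\dots,\xi_n)$, let
$$\pi\xi=(\xi_1,\ \lambda\xi_2^\perp,\ \dots,\ \lambda^{n-1}\xi_n^\perp).$$
The long path visits the points $p_s=\pi\xi(s)$ in the order of the path words.

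Define affine functions
$$E_{2i}(\xi,\xi')=\varphi_i(\xi-q_i),\qquad E_{2i-1}(\xi,\xi')=\varphi_i(\xi-\bar q_i)-\rho\,\tau(\xi').$$
For $\sigma$ as in (12), let $H_\sigma(\xi)=\sum_{j=1}^J\rho^{j-1}E_{\sigma_j}(\xi_j,\xi_{j+1})$, where $\xi_{n+1}=\mathbf 1$.

**Lemma 12.**

*(a) For a path word $s$ and a digit $l$, the value $E_l(\xi_j(s),\xi_{j+1}(s))$ is $0$ if $s_j=l$, at least $1/16$ if $s_j>l$, and always at least $-2$.*

*(b) If $s<\sigma$ are consecutive path words, then $\langle p_\sigma-p_s,\ \pi\xi-p_\sigma\rangle$ is a fixed positive multiple of $H_\sigma(\xi)$.*

*(c) Excluding its first step, the long path has length at least $2^{n(h-37)/2}$.*

**Proof.** (a) The first and third assertions follow directly from (11) and (13). If $s_j>2i$, then $\xi_j(s)$ lies on the base path at or after $\bar q_{i+1}$, so (11) gives $E_{2i}\ge1/16$. If $s_j>2i-1$, then $\xi_j(s)$ lies at or after $q_i$, so $E_{2i-1}\ge1/4-\rho$.

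(b) Write $\sigma$ as in (12), and define
$$\zeta_j=(\rho/\lambda^2)^{j-1}\frac{\Delta_{i_j}}{\tau(\Delta_{i_j})}\quad(j\le J),\qquad\zeta_j=0\quad(j>J).$$
Since $2\rho^2/\lambda^2=2^h$,
$$\zeta_j=2\rho\,\tau(\zeta_{j+1})\Delta_{i_j}\qquad(j<J).\tag{14}$$
By (13), the difference $\chi=\xi(\sigma)-\xi(s)$ obeys the same recursion along the common prefix of $s$ and $\sigma$. We claim that $\pi\chi$ is a positive multiple of $\pi\zeta$.

- Suppose $i_J\ge1$. Then $s$ shares the first $J-1$ digits of $\sigma$. Its $J$-th digit is $2i_J-1$ if edge $i_J$ is regular and $J<n$, and $2i_J-2$ otherwise. Its later digits are $B-1$. So $\chi_j=0$ for $j>J$, and $\chi_J$ equals $(\frac12-2\rho)\Delta_{i_J}$ or $\Delta_{i_J}$. The claim follows from (14).
- Suppose $i_J=0$. Then $J\ge2$, and $s$ consists of the first $J-2$ digits of $\sigma$, then $2i_{J-1}-2$, then digits $B-1$. So $\chi_{J-1}=\frac12\Delta_{i_{J-1}}$, and $\chi_j^\perp=\zeta_j^\perp=0$ for $j\ge J$. Again (14) gives the claim.

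Now $\langle\zeta_j^\perp,\xi_j^\perp\rangle=\langle\zeta_j,\xi_j\rangle-\tau(\zeta_j)\tau(\xi_j)$, so
$$\langle\pi\zeta,\pi\xi\rangle=\sum_{j=1}^J\rho^{j-1}\varphi_{i_j}(\xi_j)-\sum_{j=2}^J\rho^{j-1}\tau(\xi_j).$$
This is the linear part of $H_\sigma$. Since $H_\sigma(\xi(\sigma))=0$ by (a), assertion (b) follows.

(c) Consider the steps that end at words with $J=n$ and $i_n$ regular. There are at least $2^{(h-1)n}$ of them, and none is the first step. For each, $\chi_n=\Delta_{i_n}$ and $\|\chi_j\|=\lambda\tau(\chi_{j+1})$ for $j<n$. Hence
$$\|\pi\chi\|^2=\sum_{j=1}^n\lambda^{2j-2}\|\chi_j\|^2-\sum_{j=2}^n\lambda^{2j-2}\tau(\chi_j)^2=\lambda^{2n-2}\|\Delta_{i_n}\|^2\ge\lambda^{2n}.$$
Their total length is at least $(2^{h-1}\lambda)^n=(\rho\,2^{(h-1)/2})^n\ge2^{n(h-37)/2}$. ∎

### 10.3 Attaching the path to the counter

Start with $Q$ from Lemma 11. Add variables $\xi_1,\dots,\xi_n\in[0,1]^L$ and $\hat z_2,\dots,\hat z_n\in\{1\}\times[-R,R]^{k+1}$. Write $\hat z_1=z_1$, $\hat z_{n+1}=(1,0,0)$ and
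$$F_{j,i,l}=\ell_{i,l}(\hat z_j-A_i\hat z_{j+1}).$$
For all $j\le n$ and all digits $i,l$, impose
$$F_{j,i,l}\le24E_i(\xi_j,\xi_{j+1}),\qquad F_{j,B-1,l}\le0.\tag{15}$$

There are at most $3Bn\le d$ variables. Add unused variables in $[0,1]$ to reach dimension $d$, and call the resulting polytope $P$. It has $2d$ box inequalities and $nB(2B+4)\le d$ others. The box inequality that bounds $u_1$ from above will be the sliding one.

For a path word $s$, extend $X_s$ by $\hat z_j=Z_j(s)$, $\xi_j=\xi_j(s)$, and zeros in the unused variables. Lemmas 10(b) and 12(a) verify the first inequality in (15):

- If $s_j=i$, both sides vanish.
- If $s_j>i$, then $F_{j,i,l}\le3/2\le24E_i$.
- If $s_j<i$, then $F_{j,i,l}\le-49\le24E_i$.

The first and third cases also verify the second inequality. Thus $X_s\in P$.

Now let $\sigma$ be a path word as in (12), and take any point of $P$ with $u_1\le b_\sigma$. The vector $\hat z_j-A_{\sigma_j}\hat z_{j+1}$ has first coordinate zero. By Lemma 10(c), the value of $\psi_{\sigma,j}$ on it is a convex combination of the numbers $F_{j,\sigma_j,l}$.

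Apply (5) to the $\hat z_j$. Use the first inequality in (15) for $j\le J$, and the second for $j>J$, where $\sigma_j=B-1$. Together with Lemma 11(b), this gives
$$24H_\sigma(\xi)\ge\psi_\sigma(z_1)\ge-O(\delta).\tag{16}$$

### 10.4 The projections follow the path

Small polytopes can have complicated shadows [6], and stretching a polytope to make an algorithm follow its shadow is a known device for pivot rules (see [7]). We flatten $P$ in the same spirit.

For $X\in\mathbb R^d$, let $\pi X$ denote $\pi$ applied to its $\xi$-coordinates. Use the norm
$$\|X\|^2=\|\pi X\|^2+\delta^2\|X\|_2^2.$$
A linear change of coordinates turns this into the standard Euclidean norm and preserves the number of inequalities. The set $\pi P$ has squared diameter at most $\sum_j\lambda^{2j-2}\le2$, and $P$ lies in a box independent of $\delta$. So $P$ has diameter at most $2$ for small $\delta$.

Number the path words $1,\dots,N$ in order, where $N\le B^n$. Write $X_t,p_t,b_t$ for their data, and let $K_t=P\cap\{u_1\le b_t\}$. The sets $K_t$ are nested and $X_t\in K_t$. By (16) and Lemma 12(b),
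$$\langle X_{t-1}-X_t,\ Y-X_t\rangle\le O(\delta)\qquad(t\ge2,\ Y\in K_t).$$
Let $Y$ be the projection onto $K_t$ of $X_t+\kappa(X_{t-1}-X_t)$, where $0\le\kappa\le8$. The projection inequality, tested at $X_t$, gives
$$\|Y-X_t\|^2\le\kappa\langle X_{t-1}-X_t,\ Y-X_t\rangle\le O(\delta).\tag{17}$$

By scaling, assume that $\mathcal X$ has radius $2$, so $D=4$. We have $\|X_1-X_2\|\ge\|\Delta_1\|=1/4$. Hence $P$ can be moved rigidly so that $X_2$ is the centre of $\mathcal X$ and $x_1=X_2+\kappa(X_1-X_2)$ with $0\le\kappa\le8$. Then $P\subseteq\mathcal X$.

Reveal $S_t=K_{\min(t+1,N)}$. By (17) and the nonexpansiveness of projections, induction gives $\|x_t-X_t\|=O(\sqrt\delta)$ for $2\le t\le N$. Therefore
$$M_T\ge\sum_{t=2}^{N-1}\|x_{t+1}-x_t\|\ge\sum_{t=2}^{N-1}\|p_{t+1}-p_t\|-O(\sqrt\delta).$$
By Lemma 12(c), this is at least $\frac12\,2^{n(h-37)/2}$ for small $\delta$, which proves (10). ∎

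## 11 Proof of Theorem 9

In this proof, $c_1,c_2,C_1$ denote positive absolute constants. Put $n=\lfloor d/11\rfloor$, $q=\lfloor(m/d)^{1/10}\rfloor$ and $B=q^5$. List the points of $\{0,\dots,q-1\}^5$ as $a_0,\dots,a_{B-1}$, and take
$$\alpha_i=(\|a_i\|^2,\,-2a_i,\,1),\qquad\beta_i=(1,\,a_i,\,\|a_i\|^2).$$
Then $\Gamma(i,l)=\|a_i-a_l\|^2$ satisfies (4) with $k=7$ and $\Lambda=5q^2$. Thus $(2601q^4)^{-1}\le\rho\le q^{-4}$, and $R$ can be taken to be an absolute constant times $q^2$.

Let $\mathcal X$ be the polytope $Q$ of Lemma 11, padded with unused variables to dimension $d$. It has at most $nB(B+3)+2d\le dq^{10}\le m$ inequalities. Flatten it with the Euclidean norm
$$\|X\|^2=\|z_1'\|^2+(z_1'')^2+\delta^2\|X\|_2^2.$$
For small $\delta$, its diameter $D$ is at most $C_1q^2$. By Lemma 10(c), each $\psi_\sigma$ is $C_1q^2$-Lipschitz on $\mathcal X$.

Let $K_s=\mathcal X\cap\{u_1\le b_s\}$, and let $s^+$ be the successor of the word $s$. The form $\psi_s$ vanishes at $X_s\in K_s$. By Lemma 11, it is at least $\rho^{n-1}/8$ on $K_{s^+}$ when $\delta$ is small. Hence
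$$\operatorname{dist}(X_s,K_{s^+})\ge\frac{\rho^{n-1}}{8C_1q^2}\ge c_1\rho^nD=:\Delta.$$

We finish with the phase argument of [14]. There is one phase for each word $s$ except the last. In phase $s$, the cost is $f_t(x)=G\|x-X_s\|$. The adversary keeps $S_t=K_s$ until the learner plays within $\Delta/2$ of $X_s$. In that round it reveals $K_{s^+}$, which causes a violation of at least $G\Delta/2$ and ends the phase.

Every earlier round of the phase adds more than $G\Delta/2$ to the regret against $X_s$. There can be at most $2R_T/(G\Delta)$ such rounds. Otherwise, freezing the constraint from then on would give an instance with the same history, with $X_s\in S_T$, and with interval regret above $R_T$.

Since $R_T=o(T)$, all $B^n-1$ phases finish when $T$ is large. Thus
$$\mathrm{CCV}_{[1:T]}\ge(B^n-1)\frac{G\Delta}2\ge c_2\Big(\frac q{2601}\Big)^nGD.$$
If $m/d$ exceeds a sufficiently large absolute constant, the right side is at least $(m/d)^{n/20}GD\ge(m/d)^{d/440}GD$. ∎
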